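# Lower Bounds and an Approximation Scheme for the Linear Relaxation of Directed Cycle-Based Survivable Network Design

Claude

*Autonomous unpublished manuscript*

A network is protected by directed cycles if the flow on any failed edge can be diverted onto slack reserved along them. Rajan and Atamtürk formulated the design of such networks as a mixed-integer program and stated that its cycle variables can be priced in polynomial time. We show that already the linear relaxation of this program is strongly NP-hard, even with unit capacity costs and unit demands. Under the Exponential Time Hypothesis, approximating its value within a factor $1+\varepsilon$ requires time exponential in $1/\varepsilon$. Unconditionally, a linear description of its feasible flows and capacities can require $2^{\Omega(n/\log n)}$ inequalities on $n$ nodes. We then show that the time bound is nearly tight. For undirected capacities and nonnegative costs, a deterministic column generation method solves the relaxation within a factor $1+\varepsilon$ in time $2^{O(\varepsilon^{-1}\log^3\varepsilon^{-1})}$ times a fixed polynomial.

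**Keywords:** survivable network design; column generation; lower bounds; approximation schemes; extended formulations

## 1. INTRODUCTION

In capacitated survivable network design, one buys edge capacities of least cost so that given demands can be met after any single edge fails. Rajan and Atamtürk [12] proposed the model RFC (Routing of Flows and Slacks on Cycles), in which the flow on each arc is covered by slack on directed cycles that use the opposite arc. These cycles must have at least three arcs, because an edge cannot protect itself.

RFC has exponentially many variables, and the algorithm of [12] rests on solving its linear programming (LP) relaxation by column generation. The pricing problem is to find a negative directed cycle with at least three arcs. Section 2.3 of [12] states, without proof, that a modified Bellman–Ford algorithm does this in polynomial time. By the ellipsoid method, the relaxation would then be polynomially solvable. This article determines how much of that conclusion can be retained.

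For arbitrary arc costs, the pricing problem is known to be NP-hard. This follows from the work of Arkin and Papadimitriou on mixed graphs [1]; see also [8, 10]. It does not settle the complexity of the relaxation, because the arc costs that matter come from dual solutions of RFC. The closest earlier result is that feasibility of real-valued circulations in mixed graphs with lower and upper bounds is NP-complete [2]. That problem has one-way arcs and prescribed bounds. In RFC every edge can be used in both directions, and both flows and capacities are variables.

On the positive side, the pricing problem is polynomial when opposite arcs have equal costs; see [3]. For general costs, Király [10] gives an $O(2^kn^4)$ algorithm, where $k$ is the number of components formed by the edges whose two arcs have negative total cost. This number can be linear in $n$. Guo and Li [8] name approximation as a topic for future work, and we know of no earlier approximation scheme for the pricing problem or for the relaxation.

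We prove that the relaxation is strongly NP-hard and that, under the Exponential Time Hypothesis (ETH), accuracy $\varepsilon$ costs time $2^{\Omega(1/\varepsilon)}$. We also rule out compact exact reformulations, with no complexity assumption. We then give an approximation scheme whose exponent is within a factor $O(\log^3(1/\varepsilon))$ of the lower bound. The valid inequalities of [12], and the feasibility of the designs computed there, are not affected by these results.

Several ingredients have precedents. Two routes that cross one edge in opposite directions are used to encode a conflict in [8]. Our search tree is a metric version of Monien's construction of representative sets [11]. Cutting a closed curve along short chords is a known device in analysis; see [5]. The use of an approximate separation oracle follows [4]. The main new step in the algorithm's analysis is a potential function that allows cutting and replacement to alternate over all length scales with a small total loss.

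Section 2 states the model. Section 3 proves the lower bounds, and Section 4 gives the approximation scheme. Section 5 lists some open questions.

## 2. MODEL

### 2.1. Formulation

Let $G=(N,E)$ be a simple undirected graph with $n$ nodes, and let $F=\{(ij),(ji):[ij]\in E\}$. A *cycle* is a simple directed cycle of $(N,F)$ with at least three arcs, and $\mathscr C$ is the set of cycles. We write $\chi^S$ for the incidence vector of a set $S$, and $w(S)$ for the sum of a vector $w$ over $S$.

Commodity $k\in K$ sends $d_k$ units from $s_k$ to $t_k$. Its supply $b_i^k$ is $d_k$ at $s_k$, $-d_k$ at $t_k$, and zero elsewhere. The demands, routing costs $e$ and capacity costs $h$ are nonnegative rationals. With $g=\sum_kx^k$, the relaxation is

$$\text{(LP)}\qquad \zeta=\min\ \sum_{k\in K}\sum_{(ij)\in F}e_{ij}^kx_{ij}^k+\sum_{[ij]\in E}h_{[ij]}y_{[ij]}$$

$$\text{s.t.:}\quad\sum_{j:(ij)\in F}(x_{ij}^k-x_{ji}^k)=b_i^k\qquad\forall\, i\in N,\ k\in K \tag{1}$$

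$$g_{ij}\le\sum_{C\in\mathscr C:(ji)\in C}z_C\qquad\forall\,(ij)\in F \tag{2}$$

$$g_{ij}+\sum_{C\in\mathscr C:(ij)\in C}z_C\le y_{[ij]}\qquad\forall\,(ij)\in F \tag{3}$$

with $x,y,z\ge0$. RFC also requires $y$ to be integral.

Let $p_{ij}$ denote the right-hand side of (2). Because $\mathscr C$ is closed under reversal, $p$ ranges over the cone $\mathscr K$ generated by $\{\chi^C:C\in\mathscr C\}$. Thus (2) and (3) say that

$$p\in\mathscr K,\qquad g_{ij}\le p_{ij},\qquad g_{ij}+p_{ji}\le y_{[ij]}. \tag{4}$$

Averaging the last inequality over the two arcs of an edge gives

$$y_{[ij]}\ge g_{ij}+g_{ji}+\tfrac12(p_{ij}-g_{ij})+\tfrac12(p_{ji}-g_{ji}). \tag{5}$$

Hence a flow can be protected with the capacities $y_{[ij]}=g_{ij}+g_{ji}$ if and only if $g\in\mathscr K$.

### 2.2. Pricing Cycle Variables

The dual of (LP) maximizes $\sum_kd_k(\pi^k_{s_k}-\pi^k_{t_k})$ over $\pi$ and $u,v\ge0$, subject to

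$$\pi_i^k-\pi_j^k\le e_{ij}^k+u_{ij}+v_{ij},\qquad v_{ij}+v_{ji}\le h_{[ij]}\qquad\forall\,(ij)\in F,\ k\in K, \tag{6}$$

$$\sum_{(ij)\in C}(v_{ij}-u_{ji})\ge0\qquad\forall\, C\in\mathscr C. \tag{7}$$

Pricing asks for a cycle that is negative under $q_{ij}=v_{ij}-u_{ji}$.

EXAMPLE 1. Forbidding immediate reversals in a shortest-walk algorithm does not solve this problem. Join two disjoint triangles by an edge. Give both arcs of that edge cost $-1$, and all other arcs cost zero. The closed walk that goes around both triangles, crossing the edge once in each direction, has no immediate reversal and costs $-2$. Yet every cycle costs zero.

## 3. LOWER BOUNDS

### 3.1. A Face of the Cycle Cone

Let $H$ be a graph whose vertices are partitioned into nonempty stable sets $V_1,\dots,V_c$, with $c\ge3$. We build a network $G(H)$.

Start with *hubs* $o_1,\dots,o_c$, and put $o_{c+1}=o_1$. For each edge $vv'$ of $H$, add two nodes joined by a *shared edge*. Assign one of its arcs to $v$ and the other to $v'$. If the shared arcs of $v\in V_i$ are $(\alpha_1\beta_1),\dots,(\alpha_t\beta_t)$, add *private* nodes $w_0,\dots,w_t$ and the edges needed for the directed path

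$$P_v:\quad o_i,\ w_0,\ \alpha_1,\ \beta_1,\ w_1,\ \dots,\ \alpha_t,\ \beta_t,\ w_t,\ o_{i+1}.$$

We call $P_v$ the *route* of $v$. Routes are arc-disjoint, and two routes have a common inner node exactly when their vertices are adjacent in $H$. A stable set of $H$ with one vertex in each class therefore gives a cycle, which we call a *transversal cycle*.

Let $A$ be the set of all route arcs. Then $|A|=2|V(H)|+6|E(H)|$, and $G(H)$ has at most $|A|$ nodes. For a shared arc $a$, let $a^-$ be its predecessor on its route. Define

$$\Lambda(p)=\sum_{a\text{ shared}}(p_{a^-}-p_a)+2p(F\setminus A).$$

All coefficients of $\Lambda$ have absolute value at most 2, and $\Lambda(\chi^{P_v})=0$ for every route.

**Lemma 3.1.** *If $C$ is a transversal cycle, then $\Lambda(\chi^C)=0$. For every other cycle $C$ of $G(H)$, $\Lambda(\chi^C)\ge1$.*

**Proof.** The first statement holds because a transversal cycle is a union of routes.

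Consider any cycle $C$ and a shared arc $a\in C$. Three arcs enter the tail of $a$: the arc $a^-$, the reverse of $a$, and one arc of $F\setminus A$. The reverse of $a$ is not in $C$. So if $a^-\notin C$, then $a$ is preceded on $C$ by an arc of $F\setminus A$. Distinct arcs of $C$ have distinct predecessors, and hence

$$\Lambda(\chi^C)\ge|\{a\text{ shared}:a^-\in C,\ a\notin C\}|+|C\setminus A|.$$

Suppose the right-hand side is zero. Then $C\subseteq A$, and each arc $a^-$ of $C$ is followed by $a$. A shared arc of $C$ is followed by the next arc of its route, because the only other choice in $A$ is its reverse. Only one arc of $A$ leaves a private node. Thus $C$ follows each route that it uses to the next hub. Being simple, $C$ consists of one route from each class, and these routes have no common inner node. It is therefore a transversal cycle. ■

### 3.2. Running Time

**Theorem 3.2.** *Let $H_0$ be a graph with $c\ge3$ vertices and $m$ edges, and let $T=6c+18m$. One can construct in polynomial time a feasible instance of RFC with at most $T$ nodes, maximum degree six, unit demands, $h=1$ and $e=0$, such that:*

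1. *if $H_0$ is 3-colorable, then (LP) and RFC both have value $T$;*
2. *otherwise, $\zeta\ge T+1/9$.*

**Proof.** Let $H$ consist of three disjoint copies of $H_0$, one for each color. The three copies of a vertex form a class. Then $|A|=T$, and the transversal cycles of $G(H)$ correspond to the proper 3-colorings of $H_0$. For each $(ij)\in A$, create a unit demand from $i$ to $j$.

Hubs have degree six, and other nodes have degree at most three. Two routes of one class together form an undirected cycle. So every arc lies on a cycle, and the instance is feasible.

Consider a feasible solution of (LP) and the commodity of an arc $a\in A$. By flow decomposition, $x^a=\varphi\chi^{\{a\}}+x'$ with $0\le\varphi\le1$ and $x'\ge0$, where $x'$ carries $1-\varphi$ units on paths with at least two arcs. Thus $x'(F)\ge2(1-\varphi)$, and

$$\|x^a-\chi^{\{a\}}\|_1\le x'(F)+(1-\varphi)\le3\big(x'(F)-(1-\varphi)\big)=3\big(x^a(F)-1\big).$$

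Summing over $A$ gives $\|g-\chi^A\|_1\le3(g(F)-T)$. Put $\delta=\|p-\chi^A\|_1$. By (5),

$$y(E)-T\ \ge\ g(F)-T+\tfrac12\|p-g\|_1\ \ge\ \delta/3. \tag{8}$$

In particular, $\zeta\ge T$.

*Case 1. $H_0$ is 3-colorable.* The three cyclic shifts of a proper coloring give three transversal cycles that partition $A$. Hence $\chi^A\in\mathscr K$. Route every demand on its own arc, and take $p=g=\chi^A$ and $y_{[ij]}=g_{ij}+g_{ji}$. This solution satisfies (4), has integral capacities, and costs $T$.

*Case 2. $H_0$ is not 3-colorable.* Write $p=\sum_C\lambda_C\chi^C$ with $\lambda\ge0$, and fix $a\in A$. There is no transversal cycle, and $\Lambda(\chi^A)=0$. By Lemma 3.1,

$$2\delta\ \ge\ \Lambda(p-\chi^A)=\Lambda(p)\ \ge\ \sum_C\lambda_C\ \ge\ p_a\ \ge\ 1-\delta.$$

So $\delta\ge1/3$, and (8) gives $y(E)\ge T+1/9$. ■

ETH asserts that, for some $\gamma>0$, 3-SAT with $t$ variables cannot be decided in time $O(2^{\gamma t})$. It implies that, for some $\gamma'>0$, 3-colorability of graphs with $c$ vertices and $m$ edges cannot be decided in time $O(2^{\gamma'(c+m)})$ [9].

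**Corollary 3.3.** *Computing $\zeta$ is strongly NP-hard, even for maximum degree six, unit demands, $h=1$ and $e=0$. On these instances, a number in $[\zeta,(1+\varepsilon)\zeta]$ cannot be computed in time polynomial in $n$ and $1/\varepsilon$ unless P = NP. Under ETH, there is a constant $\gamma_0>0$ such that it cannot be computed in time $2^{\gamma_0/\varepsilon}n^{O(1)}$.*

**Proof.** For $\varepsilon=1/(10T)$, such a number distinguishes the two cases of Theorem 3.2. Moreover, $n\le1/\varepsilon\le180(c+m)$. ■

The solution in Case 1 has integral capacities. The corollary therefore remains true if (LP) is strengthened by any inequalities valid for RFC, including those of [12].

### 3.3. Size of Formulations

One might hope to replace the cycle variables by a few auxiliary variables. The *extension complexity* of a polyhedron is the least number of inequalities in a linear system whose solution set maps linearly onto it. It does not increase on passing to a face or to a linear image. Göös, Jain and Watson [6] construct bounded-degree graphs with $c$ vertices whose stable set polytopes have extension complexity $2^{\Omega(c/\log c)}$.

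**Theorem 3.4.** *There are arbitrarily large instances with $n$ nodes and unit demands for which the projection of the feasible set of (LP) onto $(x,y)$ has extension complexity $2^{\Omega(n/\log n)}$.*

**Proof.** Let $H_0$ be a graph from [6], with vertices $v_1,\dots,v_c$. Form $H$ by adding isolated vertices $v_1',\dots,v_c'$, and let $V_k=\{v_k,v_k'\}$. Then $G(H)$ has $\Theta(c)$ nodes. Commodity $k$ sends one unit from $o_k$ to $o_{k+1}$.

Require $x^k$ to vanish outside the two routes of $V_k$, and require $y_{[ij]}=g_{ij}+g_{ji}$ on every edge. By (5), these equations define a face of the projection. On this face,

$$x^k=\xi_k\chi^{P_{v_k}}+(1-\xi_k)\chi^{P_{v_k'}}$$

for some $\xi\in[0,1]^c$, so $\Lambda(g)=0$. Also $g\in\mathscr K$ by (5). By Lemma 3.1, $g$ is a nonnegative combination of transversal cycles. The weights sum to one, because one unit of flow leaves $o_1$. Comparing flows on the first arc of each $P_{v_k}$ shows that $\xi$ lies in the stable set polytope of $H_0$.

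Conversely, every stable set of $H_0$ extends to a transversal cycle and gives a point of the face. So the face maps linearly onto that polytope. ■

## 4. AN APPROXIMATION SCHEME

Throughout this section, $1/\varepsilon$ is an integer that is at least two. We first treat pricing.

**Theorem 4.1.** *Given rational costs $q:F\to[-1,1]$, a deterministic algorithm either finds a cycle $C$ with $q(C)<0$, or correctly reports that $q(C)>-\varepsilon|C|$ for every cycle. Its running time is $2^{O(\varepsilon^{-1}\log^3\varepsilon^{-1})}$ times a fixed polynomial in the input length.*

The algorithm repeatedly joins pairs of walks and keeps only a few representatives of the results. A segment of a negative cycle can be exchanged for a representative if the rest of the cycle stays away from it. If the rest comes close, the cycle can instead be cut in two at little cost.

We may assume that $G$ is connected and $n\ge3$. Distances $\operatorname{dist}$ count edges of $G$. Let $R$ be the least positive integer with $2^R\ge10Rn/\varepsilon$, and put $\eta=\varepsilon/(10R)$. Let $J$ be the least positive integer with $2^{J-1}\ge32J/(\varepsilon\eta)$, and put $M=32J/\varepsilon$. Then

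$$\eta2^R\ge n,\qquad \eta2^{J-1}\ge M,\qquad 5\eta R=\varepsilon/2,\qquad 8J/M=\varepsilon/4. \tag{9}$$

Also $R=O(\log(n/\varepsilon))$ and $J=O(\log(R/\varepsilon))$.

### 4.1. Chains and Representatives

Give each arc two copies: a *regular* copy of cost $q_{ij}$ and a *filler* copy of cost 1. Walks may use both kinds. We write $|P|$ and $q(P)$ for the length and cost of a walk $P$. A single node is a *trivial* walk. A walk is *admissible* if it does not use the regular copies of two opposite arcs.

For each ordered pair of nodes, fix a shortest path of filler arcs, called a *link*. A *chain* $W$ is a cyclic sequence of $\kappa(W)\ge2$ walks, called *pieces*, such that joining consecutive pieces by links gives an admissible closed walk. Its length $|W|$ and cost $q(W)$ are those of this closed walk.

**Lemma 4.2.** *From a chain of negative cost, a cycle of negative cost can be found in polynomial time.*

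**Proof.** While some edge is traversed in both directions, delete one traversal in each direction. At least one of the two is a filler, so the cost does not increase. The remaining arcs form a circulation without opposite arcs, which decomposes into members of $\mathscr C$. Replacing fillers by regular copies does not increase the cost either. Hence one of these cycles is negative. ■

Now let $\mathscr P$ be a set of walks of a common length $\ell\ge1$, and put $\rho=\eta\ell/(5M)$. An *obstacle* is a pair $(w,r)$ with $w\in N$ and $r\in\{\rho,2\rho,\dots,2^{J-1}\rho\}$. Let

$$D=\big(J(5M/\eta+1)\big)^{10MJ+1}.$$

**Lemma 4.3.** *In time polynomial in $D$ and the input length, one can select at most $D$ representatives from $\mathscr P$ with the following property. Suppose that $O$ is a set of at most $10MJ$ obstacles, and that $P\in\mathscr P$ satisfies $\operatorname{dist}(w,P)>5r$ for all $(w,r)\in O$. Then some representative $P'$ satisfies $q(P')\le q(P)$ and $\operatorname{dist}(w,P')>r$ for all $(w,r)\in O$.*

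**Proof.** On each walk, mark the nodes reached after $0,\lceil\rho\rceil,2\lceil\rho\rceil,\dots$ steps. There are at most $5M/\eta+1$ marks, and every node of the walk is within distance $\rho$ of one.

Build a search tree of depth at most $10MJ$ whose vertices carry lists of obstacles. The root has the empty list. A walk *qualifies* at a vertex if its distance from $w'$ exceeds $3r$ for every listed pair $(w',r)$. If some walk qualifies, select a cheapest one. Then, unless the depth limit is reached, create a child for each marked node $w'$ of the selected walk and each allowed radius $r$, by appending $(w',r)$ to the list. The tree has at most $D$ vertices.

Given $O$ and $P$, we descend from the root so that $P$ always qualifies. Call $(w,r)\in O$ *settled* if the current list contains a pair $(w',r)$ with $\operatorname{dist}(w,w')\le2r$. The selected walk $P'$ costs at most $q(P)$, and $\operatorname{dist}(w,P')>r$ for every settled obstacle.

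If $P'$ is not as required, then $\operatorname{dist}(w,P')\le r$ for some unsettled $(w,r)\in O$. Some marked node $w'$ of $P'$ has $\operatorname{dist}(w,w')\le r+\rho\le2r$. Move to the child for $(w',r)$. The walk $P$ still qualifies, because $\operatorname{dist}(w',P)>5r-2r$. Each move settles another obstacle, so the descent succeeds within $|O|$ moves. ■

### 4.2. The Pricing Algorithm

Let $\mathscr W_0=\mathscr S_0$ be the set of walks of length at most one. For $i=1,\dots,R$, perform the following round.

1. **Join.** For all $P,P'\in\mathscr S_{i-1}$, join $P$ to $P'$ by a link. Let $\mathscr W_i$ consist of all admissible subwalks, of length at most $2^i$, of the resulting walks.
2. **Test.** If some chain with two pieces, both in $\mathscr W_i$, has negative cost, return a cycle by Lemma 4.2.
3. **Compress.** Group the nontrivial walks of $\mathscr W_i$ by first node, last node and length. Apply Lemma 4.3 to each group. Let $\mathscr S_i$ consist of all subwalks of the representatives and all trivial walks.

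If no test succeeds, report that $q(C)>-\varepsilon|C|$ for every cycle. Observe that $\mathscr S_i\subseteq\mathscr W_i$, and that both sets are closed under taking subwalks.

An *$i$-chain* is a chain of length at most $n$ with all pieces in $\mathscr W_i$. For an $i$-chain $W$, let $\sigma(W)$ be the total length of its pieces outside $\mathscr S_i$. With $t^+=\max\{t,0\}$, define

$$f_i(s)=\frac8M\sum_{j=0}^{J-1}\big(s-\eta2^{i+j-1}\big)^+,$$

$$\Phi_i(W)=q(W)+f_i(|W|)+5\eta(R-i)|W|+4\eta\,\sigma(W)+\eta2^i(\kappa(W)-2).$$

All terms after $q(W)$ are nonnegative. The term $f_i$ will pay for cutting, and the term with $\sigma$ will pay for exchanges.

By (9), $f_i$ is nondecreasing with slope at most $\varepsilon/4$. If $0<a\le b$ and $a+b>\eta2^i$, then

$$f_i(a+b)-f_i(a)-f_i(b)\ \ge\ 4\min\{a/M,\ 2^i\}. \tag{10}$$

Indeed, every summand of $f_i$ is superadditive. The smallest threshold $\eta2^{i-1}$ is less than $b$, so there is a largest threshold $\theta\le b$. Its summand contributes $(8/M)\min\{a,\theta\}$ to the left-hand side. Either $\theta>b/2\ge a/2$, or $\theta$ is the last threshold and $\theta\ge M2^{i-1}$ by (9). This proves (10).

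**Lemma 4.4.** *Suppose that the test of round $i$ fails. Then every $i$-chain $W$ with $\Phi_i(W)<0$ has $\kappa(W)\ge3$ and $|W|>\eta2^i$. If such a chain exists, then one exists with $\sigma(W)=0$.*

**Proof.** Such a chain has negative cost, so the failure of the test gives $\kappa(W)\ge3$. Then $0>\Phi_i(W)\ge-|W|+\eta2^i$.

Among the $i$-chains with $\Phi_i<0$, choose $W$ to minimize $|W|+\sigma(W)$. A *position* is an occurrence of a node along its closed walk.

*Step 1: $W$ has no short chord.* Take positions $w,w'$ in different pieces that divide the closed walk into parts of lengths $1\le a\le b$. We claim that

$$\operatorname{dist}(w,w')>\min\{a/M,\ 2^i\}. \tag{11}$$

Suppose not, and let $\delta=\operatorname{dist}(w,w')$, so that $\delta<a$. Split the two pieces at $w$ and $w'$, and close each part by a link. This gives $i$-chains $W_1,W_2$ of lengths $a+\delta$ and $b+\delta$, both less than $|W|$. They satisfy

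$$q(W_1)+q(W_2)=q(W)+2\delta,$$

$$\sigma(W_1)+\sigma(W_2)\le\sigma(W),\qquad\kappa(W_1)+\kappa(W_2)=\kappa(W)+2.$$

By (9) and (10),

$$\Phi_i(W_1)+\Phi_i(W_2)-\Phi_i(W)\le2\delta\Big(1+\frac\varepsilon4+\frac\varepsilon2\Big)-4\min\{a/M,2^i\}\le0.$$

So one of $W_1,W_2$ has negative potential, contrary to the choice of $W$.

*Step 2: Trimming around a piece.* Suppose that $W$ has a piece $P\notin\mathscr S_i$. Put $\ell=|P|$ and $\tau=\eta\ell$, and note that $1\le\ell\le2^i$. Let $Q$ be the rest of the closed walk, from the end of $P$ to its start. The *depth* of a position of $Q$ is its number of steps along $Q$ from the nearer end of $Q$.

From the pieces other than $P$, delete every arc that is among the first $\lfloor\tau\rfloor$ or the last $\lfloor\tau\rfloor$ arcs of $Q$. Discard pieces with no arcs left. If only $P$ remains, add a trivial piece at its end. Call the resulting chain $W'$.

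Its closed walk arises from that of $W$ by turning at most $2\tau$ arcs into fillers and then shortening stretches of fillers to links. Hence $W'$ is an $i$-chain, its length, $\sigma$ and $\kappa$ are at most those of $W$, and

$$q(W')\le q(W)+4\eta\ell\le\Phi_i(W)<0. \tag{12}$$

If $|Q|\le2\lfloor\tau\rfloor+1$, then $W'$ has two pieces and the test would have succeeded. So $|Q|\ge2\lfloor\tau\rfloor+2$. Let $Y$ be the set of positions of depth greater than $\tau$ that lie in pieces of $W$ other than $P$. Every arc in a piece of $W'$ other than $P$ then has an end in $Y$.

*Step 3: Exchanging the piece.* We find a representative of the group of $P$ that visits no node of $Y$. By (11), a position $w\in Y$ of depth $t$ satisfies

$$\operatorname{dist}(w,P)>\min\{t/M,\ \ell\}. \tag{13}$$

If $t\ge M\ell$, no walk in the group of $P$ can reach $w$. Let $Y'$ consist of the other positions of $Y$. By (9), each has depth in $(2^j\tau,2^{j+1}\tau]$ for some $0\le j\le J-2$.

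For a fixed $j$, the positions with depth in this range lie in two intervals of $Q$ of length $2^j\tau$. Divide each into $5M$ subintervals of length $2^j\rho$, where $\rho=\tau/(5M)$. From each subinterval that contains a position of $Y'$ in this depth range, choose one such position $w$ and form the obstacle $(w,2^j\rho)$. By (13),

$$\operatorname{dist}(w,P)>2^j\tau/M=5\cdot2^j\rho.$$

There are at most $10MJ$ obstacles in all, and every position of $Y'$ is within distance $r$ of $w$ for some obstacle $(w,r)$. Lemma 4.3 therefore gives a walk $P'\in\mathscr S_i$ with the ends and length of $P$, with $q(P')\le q(P)$, that visits no node of $Y$.

By Step 2, $P'$ has no edge in common with the other pieces of $W'$. Replacing $P$ by $P'$ in $W'$ thus gives an $i$-chain $W''$, with $|W''|\le|W|$ and $\sigma(W'')\le\sigma(W)-\ell$. The decrease in $4\eta\sigma$ offsets the increase in cost allowed by (12). So $\Phi_i(W'')\le\Phi_i(W)<0$, contrary to the choice of $W$. Hence $\sigma(W)=0$. ■

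**Proof of Theorem 4.1.** Suppose that $q(C)\le-\varepsilon|C|$ for some cycle $C$, but that every test fails. We show by induction that for each $i\le R$ there is an $i$-chain with $\Phi_i<0$, $\sigma=0$ and $\kappa\ge3$.

For $i=0$, take the regular arcs of $C$ as pieces. The potential is at most

$$(-\varepsilon+\varepsilon/4+\varepsilon/2+\eta)|C|<0.$$

Let $W$ be such a chain for $i-1$. Merge its pieces in consecutive pairs, including the link within each pair, and leave one piece alone if $\kappa(W)$ is odd. Cut each resulting walk into the fewest subwalks of length at most $2^i$. This gives an $i$-chain $W'$ with the same closed walk and

$$2\le\kappa(W')\le\frac{\kappa(W)+1}2+\frac{|W|}{2^i}.$$

Compare $\Phi_i(W')$ with $\Phi_{i-1}(W)$. The last term grows by at most $\eta|W|$, and the term with $\sigma$ grows by at most $4\eta|W|$. The third term falls by $5\eta|W|$, and $f_i\le f_{i-1}$. Hence $\Phi_i(W')<0$, and Lemma 4.4 completes the induction.

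For $i=R$, the same lemma gives a length greater than $\eta2^R\ge n$. This contradicts the definition of an $i$-chain, so the algorithm is correct.

Each round has at most $n^22^R$ groups, and $2^R$ is polynomial in $n/\varepsilon$. Thus $|\mathscr S_i|\le D(n/\varepsilon)^{O(1)}$, and the running time is polynomial in $D$, $1/\varepsilon$ and the input length. By (9),

$$\log D=O(MJ^2)=O(J^3/\varepsilon).$$

If $\log n\le\varepsilon^{-2}$, then $J=O(\log\varepsilon^{-1})$. Otherwise $1/\varepsilon<\sqrt{\log n}$ and $J=O(\log\log n)$, so that $\log D=O(\log n)$. The stated bound holds in both cases. ■

### 4.3. Solving the Relaxation

Dual prices can differ widely from edge to edge, so we need an error bound that scales with them. For a vector $m$ on $E$, let $m(C)$ be its sum over the edges of $C$.

**Corollary 4.5.** *Let $q$ and $m$ be rational, with $|q_{ij}|\le m_{[ij]}$ for every arc. Within the time bound of Theorem 4.1, one can either find a cycle of negative cost or correctly report that $q(C)\ge-\varepsilon\,m(C)$ for every cycle.*

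**Proof.** For each positive value $\mu$ taken by $m$, put $\delta=\mu/n$ and delete the edges with $m_{[ij]}>\mu$. Replace each remaining edge by a path of

$$n_{[ij]}=\max\{1,\lceil m_{[ij]}/\delta\rceil\}\le n$$

edges. Its arcs in the direction from $i$ to $j$ get cost $q_{ij}/(\delta n_{[ij]})\in[-1,1]$. Cycles before and after subdivision correspond, with costs divided by $\delta$. Apply Theorem 4.1 with accuracy $\varepsilon/2$ to each of these graphs.

Suppose that $q(C)<-\varepsilon\,m(C)$, and let $\mu>0$ be the largest value of $m$ on $C$. The subdivided cycle $C'$ has $\delta|C'|\le m(C)+n\delta\le2m(C)$. Its cost is therefore less than $-\varepsilon|C'|/2$, and a negative cycle is found. ■

**Theorem 4.6.** *For every feasible instance of (LP), a deterministic algorithm finds a feasible solution of (LP) of cost at most $(1+\varepsilon)\zeta$. Its running time is $2^{O(\varepsilon^{-1}\log^3\varepsilon^{-1})}$ times a fixed polynomial in the input length. The number of columns generated is polynomial in the input length and $1/\varepsilon$.*

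**Proof.** Put $\delta=\varepsilon/20$. Given $(\pi,u,v)$ satisfying (6) and $u,v\ge0$, let $U_{[ij]}=u_{ij}+u_{ji}$ and $V_{[ij]}=v_{ij}+v_{ji}$. Apply Corollary 4.5 with $q_{ij}=v_{ij}-u_{ji}$, $m=U+V$ and accuracy $\delta$. If no violated inequality (7) is returned, we say that the point is *accepted*.

We first bound the objective value of an accepted point. Adding the guarantees for a cycle and its reverse gives

$$V(C)-U(C)\ge-2\delta\big(U(C)+V(C)\big).$$

So $U(C)\le3V(C)$, and hence $q(C)\ge-4\delta V(C)$. Put $v'_{ij}=v_{ij}+4\delta V_{[ij]}$. Then $(u,v')$ satisfies (7), and $v'_{ij}+v'_{ji}\le(1+8\delta)h_{[ij]}$. Because $e\ge0$, the point $(\pi,u,v')/(1+8\delta)$ is dual feasible. An accepted point therefore has objective value at most $(1+8\delta)\zeta$.

The usual bounds on basic solutions give a polynomially bounded integer $B$ with the following property. The value of (LP), and of each feasible restriction to a subset of the cycles, is zero or lies in $[2^{-B},2^B]$. Consider all targets $t=2^{-B}(1+\delta)^j\le2^{B+2}$, where $j=0,1,\dots$.

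The ellipsoid method decides whether a polyhedron, described by inequalities of known bounded encoding length, is empty with polynomially many separation calls [7, Chapter 6]. For each target $t$, run it on the dual with the added constraint that the objective is at least $t$. Check the explicit constraints directly, separate (7) as above, and stop the run if a point is accepted. Finally, solve (LP) restricted to the cycles generated in all runs.

Let $t$ be the least target greater than $(1+8\delta)\zeta$. Its run accepts no point and concludes that the polyhedron is empty. All answers in this run are also valid when (7) is imposed only for the generated cycles. So the restricted dual has no solution of value at least $t$. As it contains the origin, the restricted primal is feasible and has value less than $t$.

If $\zeta>0$, then $t\le(1+\delta)(1+8\delta)\zeta\le(1+\varepsilon)\zeta$. If $\zeta=0$, then $t=2^{-B}$ and the restricted value is zero. There are $O(B/\delta)$ runs, which gives the bounds on time and columns. ■

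## 5. CONCLUSIONS

Unless P = NP, no method solves the LP relaxation of RFC exactly in polynomial time. Column generation does reach every fixed relative accuracy in polynomial time. Under ETH, the best possible dependence on the accuracy lies between $2^{\Omega(1/\varepsilon)}$ and $2^{O(\varepsilon^{-1}\log^3\varepsilon^{-1})}$. The scheme has large constants and is not proposed as a practical pricing routine. It approximates the relaxation and gives no guarantee for integral capacities.

We leave open whether the logarithmic factors can be removed, and whether each fixed accuracy admits a linear formulation of polynomial size. Our analysis also uses the fact that one capacity serves both directions of an edge. We do not know whether a comparable scheme exists when the two directions are bought separately at unrelated prices.
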